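\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\cof}{cof}
\title{\bf On the non-existence of equilibria for a non-linear plate at resonance
and an existence result for almost every thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the von K\'arm\'an (non-linear Kirchhoff-Love) equations of a
partially clamped plate may have no weak solution. For a square isotropic
cantilever compressed by its Euler load, and for a transverse load of fixed shape
and small amplitude, an equilibrium exists if and only if this load is orthogonal
to the buckling mode. The lateral edges may be free if the Poisson ratio $\nu$ is
zero, and are sliding if $|\nu|\le1/2$. With suitable in-plane loads, the same
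alternative holds for every homogeneous material with sliding edges, and on a
parallelogram with three free edges if $\nu\le0$. In the last section we show
that such failures are exceptional. For any material, any supports excluding
transverse rigid motions and any loads doing no work in admissible rigid motions,
a plate has an equilibrium for almost every thickness, even if its energy is
unbounded below.
\end{abstract}

\section{Introduction}

This article asks whether a von K\'arm\'an plate has an equilibrium when no
restriction is placed on its in-plane loads.

The published existence theorems known to us rest on coercivity. Ciarlet and
Destuynder \cite{CD} assume small in-plane forces. Rabier \cite{Ra} removes this
assumption for totally clamped plates, and Giang and Mardare \cite{GM} remove it
for all plates admitting no displacement of zero membrane strain. Mixed boundary
conditions are treated in \cite{HN,JN} under hypotheses ensuring a priori bounds.
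Our starting point is Botelho \cite[Section 10]{Bo}, who allows a free edge and
arbitrary in-plane loads by means of a positive definite equilibrated tensor. He
has to add, however, in-plane springs along the free edge.

Without the springs the plate can bend without stretching, and its energy may be
unbounded below. See Lecumberry and M\"uller \cite{LM} and Maddalena, Percivale
and Tomarelli \cite{MPT}. This excludes minimizers but not saddle points, so it
does not decide whether the equations are solvable. We prove two complementary
results, which to our knowledge are the first of their kind.

The main one is negative. For a cantilever whose first buckling mode $\varphi$ is
cylindrical, and under the hypotheses of Theorem \ref{main}, the full non-linear
problem obeys the Fredholm alternative: for a fixed $P$ and small
$\varepsilon>0$, the transverse load $\varepsilon P$ admits an equilibrium
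exactly when $\int P\varphi=0$. No smallness, symmetry or stability is assumed of
the solution. Section \ref{euler} applies this to the classical Euler problem. For
$\nu=0$ this is the setting of \cite{Bo} with the springs removed. Section
\ref{general} treats general materials. For $\nu>0$ our examples need sliding
lateral edges, and we claim no non-existence if these edges are free.

The second result, Theorem \ref{ae}, gives an equilibrium for almost every
thickness with no coercivity assumption. It also covers shallow shells whose
in-plane constraints act only on the clamped edge. By the first result, ``almost
every'' cannot be replaced by ``every''.

Among cylindrical deflections the alternative is linear and elementary. The
difficulty is to exclude large twisted or dimpled states, whose membrane forces
could carry the load. We show that, away from the free end, the large curvature of
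a solution suppresses the non-linear terms. At the free end this curvature
vanishes, and there we use a dilation identity in the spirit of Pohozaev
\cite{Po}. For comparison, orthogonality is not necessary for solvability in the
resonant $p$-Laplace problem \cite{DDM}. The proof of Theorem \ref{ae} adapts the
linking of odd spheres and cones of \cite{DR,DL} and the monotonicity method of
Struwe \cite{St} and Jeanjean \cite{Je}.

\section{The model and its reduced energy}\label{model}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. The membrane and
bending tensors $H,h$ are measurable, bounded and uniformly positive definite
fields of symmetric operators on symmetric $2\times2$ matrices. The initial shape
is $\theta\in W^{2,2}(\Omega)$, with $\theta=0$ for a plate. We write $e(u)$ for
the symmetric gradient, $\odot$ for the symmetrized tensor product, and
$\|\cdot\|_q$, $\|\cdot\|_{j,2}$ for the norms of $L^q$, $W^{j,2}$. Integrals are
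over $\Omega$ unless otherwise indicated.

The supports are described by closed subspaces
$$W^{1,2}_0(\Omega;\mathbb R^2)\subset U\subset W^{1,2}(\Omega;\mathbb R^2),
\qquad W^{2,2}_0(\Omega)\subset V\subset W^{2,2}(\Omega),$$
and the loads by $f\in U^*$, $p\in V^*$. We always assume that $V$ contains no
non-zero affine function, and that $f(u)=0$ whenever $u\in U$ and $e(u)=0$. The
energy is
$$J_s(u,w)=\frac12\int H\gamma:\gamma+\frac s2\int hD^2w:D^2w-f(u)-p(w),$$
where
$$\gamma=e(u)+\nabla\theta\odot\nabla w+\tfrac12\nabla w\otimes\nabla w .$$
With energy and loads taken per unit thickness, $s>0$ is proportional to the
square of the thickness. An \emph{equilibrium} is a critical point of $J_s$ on
$U\times V$, that is, a weak solution of the boundary value problem.

We now eliminate $u$. Give $V$ the equivalent norm $\|w\|^2=\int hD^2w:D^2w$. Give
the symmetric $L^2$ tensor fields the product $\langle G,G'\rangle=\int HG:G'$,
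with norm $|\cdot|_H$. By Korn's inequality, $e(U)$ is closed and
$f(u)=\int T:e(u)$ for a unique $T\in He(U)$. Let $\Pi$ be the orthogonal
projection onto $e(U)^\perp$ and put
$$B(v,w)=\tfrac12\Pi(\nabla v\odot\nabla w),\qquad
Q_s(w)=s\|w\|^2+\int T\nabla w\cdot\nabla w .$$
Up to a constant, $\min_uJ_s(u,w)$ equals
\begin{equation}\label{red}
I_s(w)=\tfrac12Q_s(w)+\tfrac12|B(w,w)+2B(\theta,w)|_H^2
+\int T\nabla\theta\cdot\nabla w-p(w).
\end{equation}
As $J_s$ is convex in $u$, equilibria correspond to critical points of $I_s$.
Since $V$ embeds compactly in $W^{1,4}$, both $B$ and $\nabla I_s-s\,\mathrm{Id}$
map weakly convergent sequences to strongly convergent ones. A quadratic form and
its bilinear form are denoted by the same letter.

\section{Some auxiliary results in analysis}

From here to the end of Section \ref{general} we work on $\Omega=(0,1)^2$, with
coordinates $(x,y)$. Define
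\begin{align*}
V_0&=\{w\in W^{2,2}:\ w=0,\ \nabla w=0\text{ on }x=1\},\\
V_1&=\{w\in V_0:\ w_y=0\text{ on }y=0\text{ and }y=1\},\\
X_0&=\{\phi\in W^{2,2}:\ \phi=0,\ \nabla\phi=0\text{ on }x=0,\ y=0\text{ and }y=1\}.
\end{align*}
The spaces $V_0$ and $V_1$ describe a cantilever with free and with sliding
lateral edges, respectively. Let
$[v,w]=v_{xx}w_{yy}+v_{yy}w_{xx}-2v_{xy}w_{xy}$.

\begin{lem}\label{bracket}
For $\phi\in X_0$ and $v,w\in V_0$,
\begin{align}
\int\phi[v,w]&=\int w[\phi,v]=-\int\cof D^2\phi\,\nabla v\cdot\nabla w
=-\int\cof D^2v\,\nabla\phi\cdot\nabla w,\label{b1}\\
\int\phi[v,w]&=-\int(\phi_{xx}v_yw_y+\phi_yv_{xx}w_y+\phi_yv_yw_{xx}).\label{b2}
\end{align}
\end{lem}
\begin{proof}
By density we may take smooth functions, with $v,w$ vanishing near $x=1$ and
$\phi$ vanishing near the other sides. Then no boundary terms arise, and
(\ref{b1}) follows because the cofactor of a Hessian is divergence free. In the
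third integral of (\ref{b1}), integrate the term containing $\phi_{yy}$ by parts
in $y$, and those containing $\phi_{xy}$ by parts in $x$. This gives (\ref{b2}).
\end{proof}

\begin{lem}\label{weight}
For $m\ge1$ and $F\in W^{1,1}(\Omega)$,
$$\int x^{m-1}|F|+\|x^mF\|_2\le C_m\int x^m(|F|+|\nabla F|).$$
\end{lem}
\begin{proof}
The first term is bounded by expanding $\int\partial_x(x^m(1-x)|F|)=0$. For the
second, apply the embedding $W^{1,1}\subset L^2$ to $x^mF$.
\end{proof}

For $g\in L^2(0,1)$, let $g^\perp$ be its component orthogonal to the affine
functions. The next lemma converts a function with free ends into a clamped test
function.

\begin{lem}\label{polar}
There is a linear operator $R$, bounded on $W^{j,2}(0,1)$ for $j=0,1,2$, such that
$Rg=Rg^\perp$ and, for some $c>0$ and all $g\in W^{2,2}(0,1)$,
$$Rg\in W^{2,2}_0(0,1),\qquad-\int_0^1g''\,Rg\,dy\ge c\|g^\perp\|_{1,2}^2 .$$
\end{lem}
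\begin{proof}
The operator $\mathcal Dg=-g''$ with domain $W^{2,2}$ is closed and onto in
$L^2(0,1)$. Its kernel consists of the affine functions, and its adjoint is
$-d^2/dy^2$ on $W_0^{2,2}$. Let $\mathcal D=R|\mathcal D|$ be its polar
decomposition. Then $R^*Rg=g^\perp$ and $\mathcal D^*=|\mathcal D|R^*$. Hence
$g\in W^{2,2}$ implies $Rg\in W_0^{2,2}$ and $\|(Rg)''\|_2=\|g''\|_2$.

By interpolation \cite[Chapter 1]{LiM}, $R$ is bounded on $W^{1,2}$, and
$W^{1,2}$ is the domain of $|\mathcal D|^{1/2}$, with equivalent norms. Finally
$(\mathcal Dg,Rg)=\||\mathcal D|^{1/2}g^\perp\|_2^2$, and $|\mathcal D|$ is bounded
below on the orthogonal complement of its kernel.
\end{proof}

\section{A Fredholm alternative at resonance}

This section contains the main result. For a symmetric matrix $M$, put
$$\hat hM=\cof(H^{-1}\cof M),\qquad\Lambda M=\mathrm{diag}(M_{11},-M_{22}).$$

\begin{thm}\label{main}
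Let $\Omega=(0,1)^2$, $\theta=0$, $s=1$, and let $H,h$ be constant. Let $V$ be
$V_0$ or $V_1$, and let $U$ be $W^{1,2}$ or $\{u\in W^{1,2}:u=0\text{ on }x=1\}$.
Suppose that $T$ is a smooth function of $x\in[0,1]$, and that there are an
integer $n\ge1$ and $\varphi=\varphi(x)\in V$ such that
\begin{itemize}
\item[(i)] $Q:=Q_1$ is non-negative on $V$, with null space $\mathbb R\varphi$;
\item[(ii)] $\kappa:=\varphi''$ is non-decreasing and $\kappa=x^n\rho$, where
$\rho$ is smooth and positive on $[0,1]$ and $\rho'=O(x^n)$;
\item[(iii)] for some $\Theta<n+\frac12$ and all symmetric $M$,
$$|hM:\Lambda M|\le\Theta\,hM:M,\qquad|\hat hM:\Lambda M|\le\Theta\,\hat hM:M.$$
\end{itemize}
Then for each $P\in L^2(\Omega)$ there is $\varepsilon_0>0$ such that, for
$0<\varepsilon<\varepsilon_0$, the problem with $p(w)=\varepsilon\int Pw$ has an
equilibrium if and only if $\int P\varphi=0$.
\end{thm}

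\begin{proof}
The constants $c,C>0$ are independent of $\varepsilon$ and of the solution. By
(i), $Q(\varphi,\cdot)=0$. Being a compact perturbation of $\|\cdot\|^2$, $Q$ is
coercive on each closed complement of $\mathbb R\varphi$. Also
$B(\varphi,\varphi)=0$, because $(\varphi')^2e_1\otimes e_1\in e(U)$.

\medskip\noindent\emph{Step 1. Existence when $\int P\varphi=0$.}
Let $Z$ be a closed complement of $\mathbb R\varphi$. For $A\in\mathbb R$ and
$z\in Z$,
$$I_1(A\varphi+z)=\tfrac12Q(z)+\tfrac12|G_A(z)|_H^2-p(z),\qquad
G_A(z)=2AB(\varphi,z)+B(z,z).$$
For each $A$ there is a minimizer $z_A\in Z$. Comparison with $z=0$ gives
$\|z_A\|+|G_A(z_A)|_H\le C\varepsilon$, uniformly in $A$. At a critical point $z$
in $Z$, the change of energy due to $\delta\in Z$ is exactly
$$\tfrac12Q(\delta)+\langle G_A(z),B(\delta,\delta)\rangle
+\tfrac12|G_A(z+\delta)-G_A(z)|_H^2 .$$
This is at least $c\|\delta\|^2$ if $G_A(z)$ is small, so such a critical point is
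the unique minimizer and is non-degenerate. For small $\varepsilon$, the implicit
function theorem then shows that $j(A)=I_1(A\varphi+z_A)$ is smooth. Its critical
points give equilibria.

We claim that, as $A\to+\infty$ or $A\to-\infty$, $j(A)$ tends to
$$j_\infty=\inf\left\{\tfrac12Q(\ell)+\tfrac12|2B(\varphi,\psi)+B(\ell,\ell)|_H^2
-p(\ell):\ \ell,\psi\in Z,\ B(\varphi,\ell)=0\right\}.$$
The choice $z=\ell+\psi/A$ gives $\limsup j\le j_\infty$. If
$z_A\rightharpoonup\ell$ along a sequence with $|A|\to\infty$, then
$B(\varphi,\ell)=0$, and the pair $(\ell,Az_A)$ gives $j_\infty\le j(A)+o(1)$.
This proves the claim. By Rolle's theorem $j$ has a critical point.

\medskip\noindent\emph{Step 2. The equations when $\int P\varphi\ne0$.}
By the symmetry $w\mapsto-w$ we may assume $\int P\varphi>0$. Suppose that
equilibria $w$ exist for a sequence $\varepsilon\to0$. Write
$$w=A\varphi+z,\qquad z\in Z:=\left\{v\in V:\textstyle\int Pv=0\right\}.$$
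Let $X=W_0^{2,2}$ if $U=W^{1,2}$, and $X=X_0$ otherwise. The symmetric fields
which are $L^2$-orthogonal to $e(U)$ are the fields $\cof D^2\phi$, $\phi\in X$.
This is Airy's representation, applied after extension by zero across the
unconstrained sides. In particular $HB(w,w)=\cof D^2\phi$ for some $\phi\in X$.

Put $b(\phi,\psi)=\int\hat hD^2\phi:D^2\psi$. By (\ref{b1}), the equilibrium
condition and the definition of $\phi$ read
\begin{align}
Q(z,\psi)&=A\int\kappa\phi\psi_{yy}+\int\phi[z,\psi]+p(\psi),&&\psi\in V,\label{e1}\\
b(\phi,\psi)&=-A\int\kappa\psi z_{yy}-\tfrac12\int\psi[z,z],&&\psi\in X.\label{e2}
\end{align}
Let $E=\|z\|_{2,2}^2+\|\phi\|_{2,2}^2$. Testing (\ref{e1}) with $\varphi$ shows
that $E\neq0$. Testing (\ref{e1}) with $z$ and with $w$, and (\ref{e2}) with
$\phi$, we obtain
$$Q(z)+b(\phi)=\tfrac12\int\phi[z,z]\le CE^{3/2},\qquad
Q(z)+2b(\phi)=\varepsilon A\int P\varphi .$$
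Therefore
\begin{equation}\label{size}
c\le E\le C\varepsilon A .
\end{equation}

\medskip\noindent\emph{Step 3. A bound for the cubic terms.}
Write $z=\alpha(x)+\beta(x)y+\zeta$, where $\zeta(x,\cdot)=z(x,\cdot)^\perp$. Then
$\|\beta\|_{2,2}+\|\zeta\|_{2,2}\le C\sqrt E$, $\beta(1)=0$ and
$z_y=\beta+\zeta_y$. Put
$$m=n+1,\qquad Y=\|x^m\phi_y\|_2+\|x^m\zeta_y\|_2 .$$
Call $g$ \emph{controlled} if $\|g\|_{1,2}\le C\sqrt E$ and $\|x^mg\|_2\le CY$.
Let $R$ act in the variable $y$. By Lemma \ref{polar},
$\|Rz\|_{2,2}\le C\sqrt E$. By the same lemma and Poincar\'e's inequality in $y$,
the functions $\phi,\phi_y,\zeta_y,Rz,(Rz)_y$ are controlled.

Lemma \ref{weight} with $F=g^2$, the Cauchy-Schwarz inequality and
$\|\beta\|_\infty\le C\sqrt E$ give
\begin{equation}\label{prod}
\|x^mg\tilde g\|_2\le CY\sqrt E
\end{equation}
whenever $g$ is controlled and $\tilde g$ is controlled or equals $\beta$. We claim
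that
\begin{equation}\label{cubic}
\left|\int\omega g\,[z,z]\right|\le CYE
\end{equation}
in two cases: $g=\phi$ and $\omega(x)=O(x^m)$ is a fixed smooth function, or
$g=Rz$ and $\omega=x^{m+1}$.

In both cases $\psi=\omega g\in X$. By (\ref{b2}) and two integrations by parts,
$$-\int\psi[z,z]=\int\psi\,(\beta^2)''+2\int\psi_yz_yz_{xx}
+\int\psi_{xx}\,\zeta_y(2\beta+\zeta_y).$$
The first term is $O(YE)$ because $\|\psi\|_2\le CY$. So is the second, by
(\ref{prod}). If $g=\phi$, Hardy's inequality
$\|x^{-2}\phi\|_2+\|x^{-1}\phi_x\|_2\le C\|\phi_{xx}\|_2$ yields
$\|x^{-m}\psi_{xx}\|_2\le C\sqrt E$, and (\ref{prod}) bounds the third term.

If $g=Rz$, the same weighted bound holds for $\psi_{xx}-m(m+1)x^{m-1}g$. It
remains to estimate $\int x^{m-1}|F|$ for $F=g\,\zeta_y(2\beta+\zeta_y)$. Each term
of $F$ and $\nabla F$ is a function of $L^2$ norm $O(\sqrt E)$ times a product
covered by (\ref{prod}). Lemma \ref{weight} gives the bound $CYE$, and
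(\ref{cubic}) follows.

\medskip\noindent\emph{Step 4. The large curvature makes $Y$ small.}
Test (\ref{e2}) with $x^{m+1}Rz$. Since $\kappa x^{m+1}\ge cx^{2m}$, Lemma
\ref{polar} and (\ref{cubic}) give
\begin{equation}\label{y1}
A\|x^m\zeta_y\|_2^2\le CE(1+Y).
\end{equation}
Next, extend $F=x^{m+1}\phi$ by zero to $x<0$. For $K\ge2$ put
$F_K(x,y)=F(1-K(1-x),y)$ and
$$\psi=F-(1+K^{-1})F_K+K^{-1}F_{K^2}.$$
The coefficients make $\psi$ and $\psi_x$ vanish at $x=1$, so
$\psi\in W_0^{2,2}\subset V$. The function $F_K$ is supported in $x\ge1/2$, and
$\|\partial_yF_K\|_2=K^{-1/2}\|F_y\|_2$. Fixing $K$ large, we thus have
$$-\int\kappa\phi\psi_{yy}=\int\kappa\phi_y\psi_y\ge c\|x^m\phi_y\|_2^2 .$$
Moreover $x^{-m}\psi_y$ is controlled and $\|x^{-m}\psi_{xx}\|_2\le C\sqrt E$.
Hence (\ref{b2}) and (\ref{prod}) give $|\int\phi[z,\psi]|\le CYE$. Testing
(\ref{e1}) with $\psi$ proves (\ref{y1}) with $\phi_y$ in place of $\zeta_y$. By
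(\ref{size}), $Y^2\le C\varepsilon(1+Y)$, that is,
\begin{equation}\label{ysmall}
Y\le C\sqrt\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 5. A dilation identity.}
Equations (\ref{e1}) and (\ref{e2}) say that $W=(z,\phi)$ is a critical point on
$V\times X$ of
$$\mathcal L(z,\phi)=\tfrac12Q(z)-\tfrac12b(\phi)-A\int\kappa\phi z_{yy}
-\tfrac12\int\phi[z,z]-p(z).$$
Fix a smooth $\xi(x)\ge0$ with $|\xi'|\le1$, $\xi=x$ near $0$ and $\xi=0$ on
$[1/2,1]$. Let $\Phi_t$ be the flow of $\xi(x)e_1$. Composition with $\Phi_t$
preserves $V$ and $X$. A change of variables in all terms but the last shows that
$t\mapsto\mathcal L(W\circ\Phi_t)$ is differentiable.

Its derivative at $0$ vanishes, although $\xi W_x$ need not lie in $W^{2,2}$. To
see this, keep the solution fixed and put $\delta_t=W\circ\Phi_t-W$. Then
$\|\delta_t\|_{1,2}=O(t)$ and $\|\delta_t\|_{2,2}=o(1)$. Hence
$\|\nabla\delta_t\|_4^2=o(t)$ by Ladyzhenskaya's inequality. Expanding the
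polynomial $\mathcal L$ at $W$ and using (\ref{b1}), we get
$$\mathcal L(W+\delta_t)=\mathcal L(W)+\mathcal L_2(\delta_t)+o(t),\qquad
\mathcal L_2(v,\psi)=\tfrac12\|v\|^2-\tfrac12b(\psi).$$
Since $\delta_{-t}=-\delta_t\circ\Phi_{-t}$, another change of variables gives
$$\mathcal L_2(\delta_t)-\mathcal L_2(\delta_{-t})=O(t)\|\delta_t\|_{2,2}^2=o(t).$$
So the symmetric difference quotient tends to zero, as asserted.

Let $\dot Q(v)$ and $\dot b(v)$ be the derivatives at $t=0$ of $Q(v\circ\Phi_t)$
and $b(v\circ\Phi_t)$. They are bounded quadratic forms on $W^{2,2}$. We have
proved that
\begin{equation}\label{inner}
\tfrac12\dot Q(z)-\tfrac12\dot b(\phi)+A\int(\xi\kappa)'\phi z_{yy}
-\tfrac12\int\xi'\phi[z,z]-\int\xi''\phi z_xz_{yy}-p(\xi z_x)=0.
\end{equation}
Define
$$\mu=n+2,\qquad\eta=\mu+(\xi\kappa)'/\kappa,\qquad\omega=2\mu-\eta-\xi' .$$
By (ii) these functions are smooth, $\eta\ge\mu+\xi'$, and
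$\omega=-x\rho'/\rho=O(x^m)$ near $0$. Subtract (\ref{inner}) from the identity
$D\mathcal L(W)(\mu z,-\eta\phi)=0$. The terms containing $A$ cancel, leaving
\begin{equation}\label{poh}
\mathcal P_1(z)+\mathcal P_2(\phi)=\tfrac12\int\omega\phi[z,z]
-\int\xi''\phi z_xz_{yy}-p(\xi z_x),
\end{equation}
where
$$\mathcal P_1(z)=\mu Q(z)-\tfrac12\dot Q(z),\qquad
\mathcal P_2(\phi)=b(\phi,\eta\phi)+\tfrac12\dot b(\phi).$$
As $\xi''$ vanishes near $0$, (\ref{prod}) gives
$$\int\xi''\phi z_xz_{yy}=-\int\xi''\zeta_y(\phi_yz_x+\phi z_{xy})=O(YE).$$
Together with (\ref{size}), (\ref{cubic}) and (\ref{ysmall}), this turns
(\ref{poh}) into
\begin{equation}\label{little}
\mathcal P_1(z)+\mathcal P_2(\phi)=o(E)\qquad\text{as }\varepsilon\to0 .
\end{equation}
The parts of the integrands of $\mathcal P_1$ and $\mathcal P_2$ which are
quadratic in the Hessian $M$ are
$$(\mu-\tfrac12\xi')hM:M-\xi'hM:\Lambda M,\qquad
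(\eta+\tfrac12\xi')\hat hM:M+\xi'\hat hM:\Lambda M .$$
Both are uniformly positive definite, by (iii). Consequently
\begin{equation}\label{gard}
\mathcal P_i(v)\ge c\|v\|_{2,2}^2-C\|v\|_{1,2}^2,\qquad i=1,2.
\end{equation}

\medskip\noindent\emph{Step 6. Passage to the limit.}
By (\ref{ysmall}), along a subsequence we have, weakly in $W^{2,2}$,
$$\phi/\sqrt E\rightharpoonup0,\qquad z/\sqrt E\rightharpoonup\ell\in Z,$$
with $\ell$ affine in $y$. Let $\psi=\psi_0(x)+\psi_1(x)y\in V$ be smooth, with
$D^2\psi=0$ near $x=0$. Then (\ref{e1}) gives $Q(z,\psi)=O(Y\sqrt E+\varepsilon)$,
whence
\begin{equation}\label{limit}
Q(\ell,\psi)=0 .
\end{equation}
This extends to every $\psi=\psi_0+\psi_1y\in V$ with $\psi_1'(0)=0$. Indeed,
approximate $\psi_0''$ and $\psi_1''$ in $L^2$ by functions in $C_c^\infty(0,1)$,
keeping the integral of the second equal to zero, and integrate twice from $x=1$.
If $V=V_1$, keep $\psi_1=0$ throughout.

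Now (\ref{limit}) is a fourth order system of ordinary differential equations
for the coefficients of $\ell$. It has smooth coefficients and a positive definite
leading matrix, so $\ell$ is smooth on $\overline\Omega$. The function
$\psi=\ell-\xi\ell_x$ satisfies $\psi_{xy}=0$ at $x=0$, and is thus admissible in
(\ref{limit}). It follows that
$$\tfrac12\dot Q(\ell)=Q(\ell,\xi\ell_x)=Q(\ell),\qquad
\mathcal P_1(\ell)=(n+1)Q(\ell)\ge c\|\ell\|_{2,2}^2 .$$
Write $z/\sqrt E=\ell+r$. Both $r$ and $\phi/\sqrt E$ tend to zero weakly in
$W^{2,2}$ and strongly in $W^{1,2}$. By (\ref{gard}),
$$\frac{\mathcal P_1(z)+\mathcal P_2(\phi)}E\ge
c\left(\|\ell\|_{2,2}^2+\|r\|_{2,2}^2+\frac{\|\phi\|_{2,2}^2}E\right)-o(1)
\ge\frac c2-o(1).$$
This contradicts (\ref{little}).
\end{proof}

\begin{remark}
The restriction on $\varepsilon$ cannot be dropped. Take $z\in C_c^\infty(\Omega)$
with $z_{yy}\not\equiv0$, so that $B(\varphi,z)\ne0$. By (\ref{b1}), $A\varphi+z$
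is an equilibrium under some load $P\in L^2$. For this load
$\int P\varphi=\frac{d}{dA}\frac12|G_A(z)|_H^2$, which vanishes for only one value
of $A$.
\end{remark}

\section{The cantilever at its Euler load}\label{euler}

We turn to a homogeneous isotropic plate of flexural rigidity $d>0$. This means
that $s=1$,
$$hM=d\left((1-\nu)M+\nu(\mathrm{tr}\,M)\,\mathrm{Id}\right),$$
and $H$ is a positive multiple of $h$. The plate carries the uniform end thrust
$$f(u)=\lambda\int_0^1\left(u_1(0,y)-u_1(1,y)\right)dy,\qquad
\lambda=\frac{\pi^2d}4 .$$

\begin{thm}\label{classic}
Let $\Omega=(0,1)^2$, $\theta=0$, and let $H,h,f$ be as above. Assume that either
\begin{itemize}
\item[(a)] $\nu=0$, $V=V_0$ and $U=\{u\in W^{1,2}:u=0\text{ on }x=1\}$, or
\item[(b)] $|\nu|\le1/2$, $V=V_1$ and $U=W^{1,2}$.
\end{itemize}
For each $P\in L^2(\Omega)$ and all sufficiently small $\varepsilon>0$, the
transverse load $\varepsilon P$ admits an equilibrium if and only if
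$$\int P(x,y)\left(1-\sin\frac{\pi x}2\right)dx\,dy=0 .$$
In particular, there is no equilibrium under a small non-zero uniform pressure.
\end{thm}

\begin{proof}
In both cases $T=-\lambda e_1\otimes e_1$. Take $\varphi=1-\sin(\pi x/2)$. Then
hypothesis (ii) of Theorem \ref{main} holds with $n=1$. The inequality
$$M_{11}^2+M_{22}^2\pm2\nu M_{11}M_{22}\ge\sqrt{1-\nu^2}\,|M_{11}^2-M_{22}^2|$$
gives (iii) with $\Theta=(1-\nu^2)^{-1/2}<3/2$.

For (i), recall that $\int_0^1(g'')^2\ge\frac{\pi^2}4\int_0^1(g')^2$ whenever
$g(1)=g'(1)=0$, with equality only for multiples of $\varphi$. In case (a),
$$Q(w)=d\int\left(w_{xx}^2-\tfrac{\pi^2}4w_x^2+2w_{xy}^2+w_{yy}^2\right),$$
and (i) follows. In case (b), write $w=\bar w(x)+\tilde w$, where $\tilde w$ has
zero mean in $y$. The sliding condition gives $Q(w)=Q(\bar w)+Q(\tilde w)$. By
Poincar\'e's inequality in $y$,
$$Q(\tilde w)\ge d\int\left(2(1-\nu)\tilde w_{xy}^2-\tfrac{\pi^2}4\tilde w_x^2\right)
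\ge\tfrac{3\pi^2d}4\int\tilde w_x^2 .$$
Since $\tilde w=0$ on $x=1$, (i) holds again.
\end{proof}

\section{Another non-existence result, for general materials}\label{general}

If the in-plane load may be chosen, the phenomenon occurs for every material.

\begin{thm}
Let $H,h$ be constant, $\theta=0$, $s=1$ and $U=W^{1,2}$. Assume that either
\begin{itemize}
\item[(a)] $\Omega=(0,1)^2$ and $V=V_1$, or
\item[(b)] there are unit vectors $\mathbf a,\mathbf b$ with
$h(\mathbf a\otimes\mathbf a):(\mathbf b\otimes\mathbf b)=0$,
$$\Omega=\{\mathbf x:0<\mathbf a\cdot\mathbf x<1,\ 0<\mathbf b\cdot\mathbf x<1\},$$
and $V$ consists of all $w\in W^{2,2}$ with $w=0$, $\nabla w=0$ on
$\mathbf a\cdot\mathbf x=1$.
\end{itemize}
Then there is a balanced in-plane load, given by a smooth body force and smooth
tractions on the sides, for which the conclusion of Theorem \ref{main} holds with
a function $\varphi>0$ in $\Omega$. For an isotropic material, vectors as in (b)
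exist exactly when $\nu\le0$.
\end{thm}

\begin{proof}
In the isotropic case the condition in (b) reads
$(1-\nu)(\mathbf a\cdot\mathbf b)^2+\nu=0$, which proves the last assertion.

In case (b) the vectors are independent, as $h$ is positive definite. Let $L$ have
rows $\mathbf a,\mathbf b$, and substitute $(x,y)=L\mathbf x$, $u=L^T\tilde u$.
Both $\gamma$ and $D^2w$ transform by $M\mapsto L^TML$. We obtain a problem of the
same form on the unit square, with $V=V_0$ and $h_{1122}=0$. From now on we treat
the two cases together.

Choose $n$ so large that (iii) holds. Let $\kappa$ be smooth and non-decreasing,
equal to $x^n$ on $[0,1/2]$ and constant near $1$. Define $\varphi$ by
$\varphi''=\kappa$, $\varphi(1)=\varphi'(1)=0$. Then (ii) holds, $\varphi>0$ and
$\varphi'<0$ on $[0,1)$, and $\tau=\kappa'/\varphi'$ is smooth on $[0,1]$. For
$K>0$, define $T(x)$ by
$$T_{11}=h_{1111}\tau,\qquad T_{12}=2h_{1112}\tau,\qquad(H^{-1}T)_{22}=K .$$
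Thus $T_{22}$ is a positive multiple of $K$ plus a function independent of $K$.
The field $G=H^{-1}T$ equals $e(u)$ for
$u=(\int_0^xG_{11},\,Ky+2\int_0^xG_{12})$. So $T$ is the tensor associated with the
load $f(u)=\int T:e(u)$, which has the stated form.

It remains to verify (i). For $\psi\in V$ we have
$h_{1122}\int\kappa\psi_{yy}=0$ in both cases. As $\kappa(0)=0$, integration by
parts gives
$$\int hD^2\varphi:D^2\psi=-\int\kappa'(h_{1111}\psi_x+2h_{1112}\psi_y)
=-\int T\nabla\varphi\cdot\nabla\psi .$$
Hence $Q(\varphi,\cdot)=0$. For $g=g(x)\in V$,
$$Q(g)=h_{1111}\int_0^1\left((g'')^2+\tau(g')^2\right)dx .$$
The function $-\varphi'$ is a positive null function of $-d^2/dx^2+\tau$, with a
Neumann condition at $0$ and a Dirichlet condition at $1$. It is therefore the
ground state. So $Q(g)\ge0$, with equality only for $g\in\mathbb R\varphi$.

Finally, suppose that for $K_j\to\infty$ there are unit vectors $z_j\perp\varphi$
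with $Q(z_j)\le0$. Then $\partial_yz_j\to0$ in $L^2$. A weak limit $g$ depends only
on $x$, is orthogonal to $\varphi$ and satisfies $Q(g)\le0$. Hence $g=0$. But then
$Q(z_j)\ge1-o(1)$, a contradiction. Thus (i) holds for large $K$.
\end{proof}

\section{An existence result for almost every thickness}

We return to the general setting of Section \ref{model} and show that
non-existence is confined to a null set of thicknesses.

\begin{thm}\label{ae}
Let $\Omega,H,h,U,V,f,p,\theta$ be as in Section \ref{model}, and assume that
\begin{equation}\label{shell}
\theta\nabla v\in U\qquad\text{for all }v\in V .
\end{equation}
Then $J_s$ has a critical point for almost every $s>0$.
\end{thm}

Condition (\ref{shell}) is empty for plates. For a shallow shell, it holds if $u$
is constrained only on a part of the boundary where $w$ is clamped.

\begin{proof}
It suffices to show that each $s_0>0$ is the right endpoint of an interval on
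which almost every $s$ admits a critical point. Indeed, the infimum of the
possible left endpoints must then be zero.

\medskip\noindent\emph{Step 1. An index.}
For $0<\varepsilon\le s_0/2$, define the symmetric set
$$O_\varepsilon=\{v\in V:\ \|v\|=1,\ Q_{s_0}(v)<\varepsilon,\
|B(v,v)|_H<\varepsilon\}.$$
Let $k(\varepsilon)$ be the supremum of the $k$ for which there is an odd
continuous map $S^{k-1}\to O_\varepsilon$. Put $k(\varepsilon)=0$ if
$O_\varepsilon$ is empty.

On $O_\varepsilon$ the compact form $\int T\nabla v\cdot\nabla v$ is less than
$-s_0/2$. Hence some orthogonal projection of finite rank has no zero there, and
$k(\varepsilon)<\infty$ by the Borsuk-Ulam theorem. Being monotone and integer
valued, $k(\varepsilon)$ equals a constant $k$ on some interval
$(0,\varepsilon_1]$.

Let $\mathcal C$ be the complement in $V$ of $\{tv:t>0,\ v\in O_{\varepsilon_1}\}$,
and let $s_0-\varepsilon_1/2\le s\le s_0$. For a unit vector $v\in\mathcal C$ and
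$t\ge0$, (\ref{red}) gives
$$I_s(tv)\ge\tfrac{\varepsilon_1}4t^2-Ct\qquad\text{or}\qquad
I_s(tv)\ge\tfrac12(\varepsilon_1t^2-Ct)_+^2-C(t^2+t).$$
If $k=0$, then $I_s$ is coercive on $V$ and has a minimizer. Assume henceforth
that $k\ge1$. We have $I_s\ge-L$ on $\mathcal C$, with $L$ independent of $s$.

\medskip\noindent\emph{Step 2. A sphere of low energy.}
Fix $\sigma\in(0,\varepsilon_1/2)$, and restrict $s$ to
$\mathcal S=(s_0-\varepsilon_1/2,\,s_0-\sigma)$. We first compensate the term
$B(\theta,w)$, which destroys the symmetry at large amplitude.

For $v\in V$ and $\chi\in C_c^\infty(\Omega)$, (\ref{shell}) implies
$(1-\chi)\theta\nabla v\in U$. Hence
$$B(v,\theta-\chi\theta)=-\tfrac12\Pi\left((1-\chi)\theta D^2v\right),$$
which tends to zero as $\chi$ increases to $1$. Put $\delta=\sqrt\sigma/4$. The
closed unit ball of $V$ is weakly compact and weakly metrizable. So there are
$\psi_1,\dots,\psi_N\in V$ such that the functions
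$$a_i(v)=\left(\delta-|B(v,\theta+\psi_i)|_H\right)_+$$
have no common zero on it. The map $\Psi(v)=\sum a_i(v)\psi_i/\sum a_i(v)$ is
continuous and bounded, and $|B(v,\theta+\Psi(v))|_H\le\delta$.

For large $A$, choose an odd continuous map $\vartheta:S^{k-1}\to O_{1/A^2}$ and
put $g_0=A\vartheta+\Psi(\vartheta)$. At every value $w$ of $g_0$,
$$|B(w,w)+2B(\theta,w)|_H=|B(w+\theta,w+\theta)-B(\theta,\theta)|_H
\le2\delta A+C .$$
Consequently, for $s\in\mathcal S$,
$$I_s(w)\le-\tfrac\sigma2A^2+2\delta^2A^2+C(1+A)=-\tfrac{3\sigma}8A^2+C(1+A),$$
with $C$ independent of $A$. Fix $A$ so large that this is less than $-L-1$, and
that $A\vartheta+t\Psi(\vartheta)$ avoids $\mathcal C$ for all $t\in[0,1]$.

\medskip\noindent\emph{Step 3. Linking.}
Let $\mathcal G$ be the set of continuous extensions of $g_0$ to the closed unit
ball of $\mathbb R^k$, with values in $V$. If some $g\in\mathcal G$ avoided
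$\mathcal C$, then $\vartheta$ would be null-homotopic in $O_{\varepsilon_1}$. It
would extend to the upper hemisphere of $S^k$, and by oddness to all of $S^k$,
contradicting $k(\varepsilon_1)=k$. Hence
$$c(s)=\inf_{g\in\mathcal G}\max\,(I_s\circ g)\ge-L,\qquad s\in\mathcal S .$$

\medskip\noindent\emph{Step 4. Monotonicity in $s$.}
The function $c$ is finite and non-decreasing, so it is differentiable almost
everywhere. Let $s$ be a point of differentiability and let $t_j\downarrow0$.
There are $K>0$ and $g_j\in\mathcal G$ with $I_{s+t_j}\circ g_j\le c(s)+Kt_j$. If
$w$ is a value of $g_j$ with $I_s(w)\ge c(s)-t_j$, subtraction gives
$\|w\|\le r:=\sqrt{2(K+1)}$.

Suppose that $I_s$ has no critical point. By the compactness noted after
(\ref{red}), $\|\nabla I_s\|\ge a>0$ on the ball of radius $r+1$. Let
$\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $c(s)-1$ and to $1$ above
$c(s)-\frac12$. Deform $g_j$ during unit time along
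$$\dot w=-\chi(I_s(w))\,\frac{\nabla I_s(w)}{\|\nabla I_s(w)\|}.$$
This field is bounded and locally Lipschitz, and it vanishes on the values of
$g_0$. The deformed map thus belongs to $\mathcal G$, and on it
$$I_s\le\max\left\{c(s)-t_j,\ c(s)-\tfrac12,\ c(s)+Kt_j-a\right\}.$$
For large $j$ this is less than $c(s)$, a contradiction. So $I_s$ has a critical
point for almost every $s\in\mathcal S$. Letting $\sigma\to0$ along a sequence
finishes the proof.
\end{proof}

\begin{remark}
Take the data of Theorem \ref{classic} with a small uniform pressure, and vary $s$
alone. For $s>1$ the energy has a minimizer. For $s=1$ there is no equilibrium. For
$s<1$ the energy is unbounded below, since $Q_s(\varphi)<0$, and yet an equilibrium
exists for almost every such $s$. In general the exceptional set of Theorem
\ref{ae} depends on the data, and we do not know whether it is discrete.
\end{remark}

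\end{document}
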